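# An approximation scheme for learning classification trees with one leaf per class

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification tree is called exclusive if no two of its leaves carry the same class. A family of splitting procedures is shown to compete with the best exclusive tree under every distribution of the data. Suppose there are $J$ classes and $n$ candidate splits, and let OPT be the smallest error rate of an exclusive tree. From independent observations, error rate $(1+\delta)\mathrm{OPT}+\varepsilon$ is reached with high probability in time $(nJ/\delta\varepsilon)^{O(1/\sqrt\delta)}$. The best earlier polynomial-time ratio known to us is $J-1$. The procedures pool the nodes of each level and apply an entropy criterion to the pooled tables. The resulting tree has a short description, but it need not be exclusive and may have exponentially many leaves. An implicit description is necessary: unless NP $\subseteq$ BPP, no polynomial-time method that lists the nodes of its tree can guarantee an error rate of 99% when OPT is at most 1%. For statistical query algorithms, the exponent of $n$ must grow as $\delta$ and $\varepsilon$ decrease.

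*Keywords:* Agnostic learning, approximation scheme, classification tree, exclusivity preference, splitting criteria

## 1 Introduction

Trees that keep each class together have been sought for several purposes. Taylor and Silverman (1993) introduced the exclusivity preference property to obtain trees that are easy to interpret. Shih (1999) constructed two families of criteria with this property and found their optimal splits when all splits are available. Trees with one leaf per class are used for fast prediction in Bengio, Weston and Grangier (2010), and for explaining clusters in Dasgupta, Frost, Moshkovitz and Rashtchian (2020).

Less is known about how well the best such tree can be matched when the splits are restricted and the classes overlap. Kearns and Mansour (1999) and Choromanska and Langford (2015) bound the error of top-down trees under a weak learning assumption. Blanc, Lange and Tan (2020) compete with the best tree of a given size for monotone two-class targets under product distributions. Diakonikolas, Iakovidis and Ma (2026) learn noisy multiclass linear rules with Gaussian predictors. The closest result is that of Bandyapadhyay et al. (2021). For arbitrary data and univariate splits, they find in polynomial time a tree with one leaf per class that makes at most $J-1$ times the optimal number of errors. They also prove hardness results for finding such trees. We know of no earlier polynomial-time method whose ratio is bounded independently of $J$ for all distributions.

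In this paper the ratio is brought down to $1+\delta$ for every fixed $\delta>0$, apart from an arbitrarily small additive term, by allowing a larger tree that is stored implicitly. Section 2 describes the classifiers to be matched, and Section 3 constructs the procedures. The bound is proved in Section 4, where it is also extended to competitors with a bounded number of leaves per class. Three constructed examples are studied in Section 5. They show what the usual criteria achieve without noise, why the tree cannot be listed node by node unless NP $\subseteq$ BPP, and why statistical query algorithms need a growing exponent. Section 6 concludes.

Several ingredients are borrowed. Nodes are merged in Mansour and McAllester (2002), and our update is a form of iterative scaling (Darroch and Ratcliff, 1972). Lemma 2 is a variant of the multicalibration argument of Hébert-Johnson, Kim, Reingold and Rothblum (2018), and is closest to the low-degree version of Gopalan, Kim, Singhal and Zhao (2022). Comparing real labels with fitted ones is the viewpoint of Dwork et al. (2021). Tournaments among classes appear in Beygelzimer, Langford and Ravikumar (2009), and lotteries played against themselves in Dudík et al. (2015). Chebyshev polynomials are used to learn conjunctions in Kalai, Klivans, Mansour and Servedio (2008). The new step is a goodness-of-fit test that an accurate exclusive tree forces the real labels to pass, and that diffuse fitted probabilities must fail.

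## 2 Exclusive trees and exclusive rules

Let $(X,Y)$ be a random pair with $X\in\mathcal X$ and $Y\in\{1,\dots,J\}$, where $J\ge2$. Nothing is assumed about its distribution. The error rate of a classifier $T$ is $\operatorname{err}(T)=\Pr\{T(X)\ne Y\}$.

A split is a measurable subset of $\mathcal X$. The candidate splits form a family $\mathcal S$ of $n$ sets, which is closed under complements and contains the trivial splits $\emptyset$ and $\mathcal X$. Drawing an observation, evaluating a split and performing an arithmetic operation each take one unit of time.

**Definition 1** A binary tree with splits from $\mathcal S$ is *exclusive* if its leaves carry distinct classes. The smallest error rate of an exclusive tree is denoted by OPT.

Only one feature of these trees is needed, namely that any two classes are separated by a single split.

**Definition 2** An *exclusive rule* is a collection of splits $S_{ij}\in\mathcal S$, $i\ne j$, with $S_{ji}=S_{ij}^c$. It assigns $x$ to class $i$ if $x\in S_{ij}$ for all $j\ne i$. A point assigned to no class counts as an error. The *width* of the rule is the least $h\ge1$ such that, for each $i$, at most $h$ different nontrivial sets occur among the $S_{ij}$.

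The width is at most $J-1$. With univariate splits, any system of disjoint boxes, one for each class, is matched or improved by an exclusive rule.

**Lemma 1** An exclusive tree of depth at most $h$, where $h\ge1$, agrees with an exclusive rule of width at most $h$.

**Proof.** If $i$ and $j$ both have leaves, take the split at their lowest common ancestor and let $S_{ij}$ be the side that leads to $i$. If only $i$ has a leaf, put $S_{ij}=\mathcal X$. If neither has one, use the trivial splits in either order. A point that reaches the leaf of $i$ lies in every $S_{ij}$. Each nontrivial $S_{ij}$ comes from the path to that leaf. ∎

**Remark.** Univariate splits $\{x_v\le t\}$ on $\nu$ real variables reduce to a finite family. Take as thresholds the coordinates of $N_0=\lceil 2J^4\varepsilon^{-2}\log(2\nu/\beta)\rceil$ preliminary observations, together with $-\infty$. An empirical distribution function deviates from the true one by more than $a$ with probability at most $2e^{-2N_0a^2}$ (Massart, 1990). Hence, with probability at least $1-\beta$, lowering any threshold to the nearest available one changes its split on a set of probability at most $\varepsilon/J^2$. The error rate of every exclusive rule then grows by at most $\varepsilon$, and its width does not grow.

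## 3 A family of pooled splitting procedures

The usual criteria compare the class counts in the subnodes with the counts expected under homogeneity. We compare them with the counts expected under the current fit. This allows many nodes to share one table.

Suppose each point $x$ carries a vector $\mathbf q(x)=(q_1(x),\dots,q_J(x))$ of positive fitted probabilities. Given a partition of $\mathcal X$ into cells $c$, the observed and fitted tables are

$$O_{jc}=\Pr(X\in c,\,Y=j),\qquad F_{jc}=\mathbb E\big[q_j(X)\,1\{X\in c\}\big].$$

For multipliers $b_{jc}\in[1/2,2]$, define

$$\Gamma(\mathbf b)=\sum_{j,c}\{O_{jc}\log b_{jc}-F_{jc}(b_{jc}-1)\}.\tag{1}$$

The best multiplier is $O_{jc}/F_{jc}$ truncated to $[1/2,2]$, or 1 for an empty cell. When no truncation occurs, the maximum of (1) is $\sum O_{jc}\log(O_{jc}/F_{jc})$. For two cells and $\mathbf q$ equal to the class proportions, this is the entropy criterion $C(0)$ of Shih (1999).

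Fix an order $d\ge1$, a width $1\le h\le J-1$, and $\varepsilon,\beta\in(0,1)$. Put

$$s=\frac{\varepsilon}{12\cdot7^d},\qquad \tau=\frac{s^2}{4h^d},\qquad G=\Big\lceil\frac{4d^2J}{\varepsilon}\Big\rceil,\qquad L=\Big\lceil\frac{\log J}{\tau}\Big\rceil,$$

$$K=2^dJ^{d+2},\qquad N=\big\lceil 2K^2\tau^{-2}\log\{4LK(Gn)^d/\beta\}\big\rceil .$$

For $\mathbf u\in\mathcal U=\{1/G,2/G,\dots,1\}^d$, the *key* of $x$ is $\mathbf i_{\mathbf u}(x)=(i_0,i_1,\dots,i_d)$. Here $i_0$ is the first class that maximizes $q_j(x)$, and

$$i_e=\min\{j:q_1(x)+\dots+q_j(x)\ge u_e\},\qquad e=1,\dots,d.$$

The points with a common key form a *pool*. A *plan* consists of one $\mathbf u\in\mathcal U$ and, for each key, $d$ candidate splits. These splits cut the pool into $2^d$ cells, some possibly empty. A plan thus has at most $K$ pairs $(j,c)$.

**Definition 3** The *pooled procedure of order $d$* starts from $q_j\equiv1/J$ and repeats the following steps at most $L$ times.

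1. Draw $N$ new observations. Find the plan and multipliers that maximize the sample version $\hat\Gamma$ of (1).
2. If the maximum is at most $3\tau$, stop.
3. Otherwise round the multipliers within $[1/2,2]$ to accuracy $\tau/3$. For $x$ in cell $c$, replace $q_j(x)$ by $q_j(x)b_{jc}/\sum_kq_k(x)b_{kc}$.

The final classifier $\hat T$ assigns $x$ to the first class that maximizes $q_j(x)$.

The rounding only keeps the numbers short. For given $\mathbf u$, the criterion is a sum over pools, so step 1 searches the $n^d$ tuples of splits separately in each pool. For $d=1$ this is the usual exhaustive search over single splits.

The classifier $\hat T$ is a binary tree of depth at most $dL$. Indeed, the key of $x$ in any round is determined by the answers to the splits asked of $x$ in earlier rounds. The tree is stored as at most $L$ plans with their multipliers.

Call a real function $\phi(\mathbf i,j,x)$ *admissible* if, for each key $\mathbf i$, there are $d$ candidate splits such that all the functions $\phi(\mathbf i,j,\cdot)$ depend on $x$ only through these splits. Write

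$$\Delta_{\mathbf u}(\phi)=\mathbb E\Big[\phi(\mathbf i_{\mathbf u}(X),Y,X)-\sum_jq_j(X)\,\phi(\mathbf i_{\mathbf u}(X),j,X)\Big].$$

**Lemma 2** With probability at least $1-\beta$, the final $\mathbf q$ has the following property. If $\phi$ is a sum of at most $h^d$ admissible functions $\phi_r$ with $\sum_r\phi_r^2\le1$, then $\Delta_{\mathbf u}(\phi)\le2s$ for every $\mathbf u\in\mathcal U$.

**Proof.** Condition on the earlier rounds. Over all plans, the two tables have at most $2K(Gn)^d$ different entries. Each is estimated by an average of $N$ independent variables in $[0,1]$. By Hoeffding's inequality, all the estimates are within $\tau/(2K)$ of their means, except with probability $\beta/L$. Since $|\log b|\le1$ and $|b-1|\le1$, we then have $|\hat\Gamma-\Gamma|\le\tau$ for all plans and multipliers. Assume that this holds in every round.

Suppose step 3 is carried out. Both tables sum to one, so rounding changes $\Gamma$ by at most $(2+1)\tau/3$. The multipliers actually used therefore have $\Gamma>\tau$. By $\log z\le z-1$, the update increases $\log q_Y(X)$ by

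$$\log b_{Yc}-\log\sum_kq_k(X)b_{kc}\ \ge\ \log b_{Yc}-\sum_kq_k(X)(b_{kc}-1).$$

The right side has mean $\Gamma$. Now $\mathbb E\log q_Y(X)$ starts at $-\log J$ and is never positive. So there are fewer than $L$ updates, and the procedure stops at step 2. At that time $\Gamma\le4\tau$ for all plans and multipliers.

Since $\phi_r$ is admissible and $s\le1/2$, the numbers $1+s\phi_r$ are the multipliers of a plan with the given $\mathbf u$. From $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

$$s\Delta_{\mathbf u}(\phi_r)\le4\tau+s^2\,\mathbb E\,\phi_r(\mathbf i_{\mathbf u}(X),Y,X)^2 .$$

Summing over $r$ gives $s\Delta_{\mathbf u}(\phi)\le4h^d\tau+s^2=2s^2$. ∎

## 4 Near-optimal error rates

It is shown in this section that the procedure of order 1 is within a factor 2 of every exclusive rule, and that the factor approaches 1 at rate $d^{-2}$. At each point $x$, an exclusive rule defines a tournament among the classes, and the class it predicts is unbeaten. A class drawn from $\mathbf q(x)$, on the other hand, is usually beaten by many other draws from $\mathbf q(x)$, unless $\mathbf q(x)$ is concentrated. Lemma 2 says that real and fitted labels behave alike in such contests. The fit must therefore be concentrated whenever some exclusive rule is accurate.

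We consider the following orders $d$, constants $\theta$ and polynomials $f$ on $[0,1]$.

(a) $d=1$, $\theta=1/2$ and $f(t)=1-t$.

(b) For an integer $l\ge3$, $d=4l-2$, $\theta=3/l^2$, and $f$ is the Jackson kernel

$$f(\sin^2\vartheta)=\Big(\frac{\sin2l\vartheta}{2l\sin\vartheta}\Big)^4,\qquad0\le\vartheta\le\pi/2 .$$

**Lemma 3** In both cases $f(t)=\sum_{k=0}^da_kt^k$ with $f(0)=1$ and $\sum_k|a_k|\le7^d$. On $[0,1]$ we have $0\le f\le1$ and $|f'|\le d^2$. In case (b), also

$$f(t)\le\min\{(1-t)^2,\ (4l^2t)^{-2}\}.\tag{2}$$

**Proof.** Case (a) is immediate. For (b), put $t=\sin^2\vartheta$ and $P_k(t)=\cos2k\vartheta$. Then $P_0=1$, $P_1=1-2t$ and $P_{k+1}=(2-4t)P_k-P_{k-1}$. By induction, $P_k$ is a polynomial of degree $k$ whose absolute coefficients sum to at most $7^k$. Also $|P_k'(t)|=|2k\sin2k\vartheta/\sin2\vartheta|\le2k^2$. Fejér's identity gives

$$\Big(\frac{\sin2l\vartheta}{2l\sin\vartheta}\Big)^2=\sum_{|k|<2l}\frac{2l-|k|}{4l^2}P_{|k|}(t),$$

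which is a convex combination of $P_0,\dots,P_{d/2}$. Squaring yields the first assertions. The two bounds in (2) follow from $|\sin2l\vartheta|\le l\sin2\vartheta$ and $|\sin2l\vartheta|\le1$. ∎

**Lemma 4** Let $\mathbf q$ be a probability vector with largest entry $M$. Let $z_{ij}\in\{0,1\}$ satisfy $z_{ii}=0$ and $z_{ij}+z_{ji}=1$ for $i\ne j$. Put $t_j=\sum_iq_iz_{ij}$. Then

$$\sum_jq_jf(t_j)\le M+\theta(1-M).$$

**Proof.** For a set $A$ of classes with total probability $q(A)$,

$$\sum_{j\in A}q_jt_j\ge\sum_{i,j\in A}q_iq_jz_{ij}=\frac12\Big\{q(A)^2-\sum_{j\in A}q_j^2\Big\}\ge\frac12\,q(A)\{q(A)-M\}.\tag{3}$$

Taking all classes for $A$ proves case (a).

Now consider (b), and first let $M\le2/3$. By (3), the classes with $t_j\le t$ have total probability at most $M+2t$. By (2), $f(t_j)>v>0$ implies $t_j<1/(4l^2\sqrt v)$. Hence

$$\sum_jq_jf(t_j)=\int_0^1q\{j:f(t_j)>v\}\,dv\le M+\int_0^1\frac{dv}{2l^2\sqrt v}=M+\frac1{l^2},$$

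and $1/l^2\le\theta(1-M)$.

Next let $M=q_k>2/3$, so that $t_k\le1-M<1/3$. The classes $j$ with $z_{jk}=1$ have total probability $t_k$ and contribute at most $t_k$ to the sum. By (2), class $k$ contributes at most $M(1-t_k)^2$. This is at most $M-t_k$, because $M(2-t_k)>1$. Every remaining class has $t_j\ge M>2/3$, and so $f(t_j)\le9/(64l^4)\le\theta$. These classes contribute at most $\theta(1-M)$. ∎

**Theorem 1** Let $d=1$ and $\rho=2$, or let $d=4l-2$ and $\rho=l^2/(l^2-3)$ for an integer $l\ge3$. For every distribution of $(X,Y)$, the pooled procedure of order $d$ has the following properties.

1. With probability at least $1-\beta$, every exclusive rule $T$ of width at most $h$ satisfies
$$\operatorname{err}(\hat T)\le\rho\operatorname{err}(T)+\varepsilon .$$
2. It uses $(dJ/\varepsilon)^{O(d)}\log(n/\beta)$ observations and time $n^d(dJ/\varepsilon)^{O(d)}\log(n/\beta)$.
3. The tree $\hat T$ has depth $O\{d(49h)^d\varepsilon^{-2}\log J\}$.

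**Proof.** The procedure draws at most $LN$ observations, examines $(Gn)^d$ choices in each pool in each round, and has depth at most $dL$. This gives parts 2 and 3. For part 1, assume the conclusion of Lemma 2, and note that $\rho=1/(1-\theta)\le2$. Put $M(x)=\max_jq_j(x)$.

Let $T$ have splits $S_{ij}$. Put $z_{ij}(x)=1\{x\in S_{ij}\}$ for $i\ne j$, and $z_{ii}=0$. Define

$$\phi(\mathbf i,j,x)=7^{-d}\sum_{k=0}^da_k\prod_{e=1}^kz_{i_ej}(x).$$

By Lemma 3, $|\phi|\le1$.

We first write $\phi$ as a sum of admissible functions. For each class $i$, list $h$ splits $S_i^1,\dots,S_i^h$ that include all the nontrivial $S_{ij}$. For each $j$, choose an index $r(i,j)$ such that $z_{ij}$ depends on $x$ only through $S_i^{r(i,j)}$. Any index will do when $z_{ij}$ is constant. For $\mathbf r\in\{1,\dots,h\}^d$, let

$$\phi_{\mathbf r}(\mathbf i,j,x)=\phi(\mathbf i,j,x)\,1\{r(i_e,j)=r_e\text{ for }e=1,\dots,d\}.$$

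This function is admissible, with splits $S_{i_1}^{r_1},\dots,S_{i_d}^{r_d}$. Moreover $\sum_{\mathbf r}\phi_{\mathbf r}=\phi$ and $\sum_{\mathbf r}\phi_{\mathbf r}^2=\phi^2\le1$. By Lemma 2, $\Delta_{\mathbf u}(\phi)\le2s$ for all $\mathbf u$.

Now average over $\mathbf u\in\mathcal U$. For fixed $x$, the classes $i_1,\dots,i_d$ become independent, with a common distribution $\tilde{\mathbf q}(x)$ that satisfies $|\tilde q_i-q_i|\le1/G$. Put

$$t_j=\sum_iq_iz_{ij},\qquad\tilde t_j=\sum_i\tilde q_iz_{ij}.$$

The average of $7^d\phi(\mathbf i_{\mathbf u}(x),j,x)$ is $f(\tilde t_j(x))$. Since $2\cdot7^ds=\varepsilon/6$, it follows that

$$\mathbb Ef(\tilde t_Y(X))\le\mathbb E\sum_jq_j(X)f(\tilde t_j(X))+\varepsilon/6.\tag{4}$$

If $T$ assigns $X$ to $Y$, then $z_{iY}(X)=0$ for all $i$, so $f(\tilde t_Y(X))=f(0)=1$. As $f\ge0$, the left side of (4) is at least $1-\operatorname{err}(T)$.

On the right side, $|\tilde t_j-t_j|\le J/G$. Replacing $\tilde t_j$ by $t_j$ thus costs at most $d^2J/G\le\varepsilon/4$. Lemma 4 then gives

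$$1-\operatorname{err}(T)\le1-(1-\theta)\,\mathbb E\{1-M(X)\}+5\varepsilon/12 .$$

Therefore

$$\mathbb E\{1-M(X)\}\le\rho\operatorname{err}(T)+5\varepsilon/6.\tag{5}$$

Finally, apply Lemma 2 to the admissible function $-1\{j=i_0\}$. This gives $\mathbb EM(X)-\Pr\{Y=\hat T(X)\}\le2s$, that is,

$$\operatorname{err}(\hat T)\le\mathbb E\{1-M(X)\}+2s.$$

Since $2s<\varepsilon/6$, part 1 follows from (5). ∎

**Corollary 1** For $0<\delta<1$ and every distribution, a classifier with error rate at most $(1+\delta)\mathrm{OPT}+\varepsilon$ can be found with probability at least $1-\beta$ in time $(nJ/\delta\varepsilon)^{O(1/\sqrt\delta)}\log(2/\beta)$.

**Proof.** Use Lemma 1 and Theorem 1 with $h=J-1$ and $l=\lceil\sqrt{3+3/\delta}\,\rceil$. ∎

Taking $\delta=\varepsilon$ gives error rate $\mathrm{OPT}+2\varepsilon$ in polynomial time for each fixed $\varepsilon$. At the other extreme, the procedure of order 1 attains the ratio 2 in time nearly linear in $n$. Against exclusive trees of depth $O(\log J)$, its own tree has depth $O(\varepsilon^{-2}\log^2J)$.

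The next result covers arbitrary trees. Its exponent depends on how far the classes are fragmented, and not on the size or depth of the tree.

**Theorem 2** Let $r\ge1$ be an integer and $0<\delta<1$. For a tree $T$ with splits from $\mathcal S$, let $\mathcal F(T)$ be the set of classes that occupy more than $r$ leaves. For every distribution, one can find in time $(nJ/\delta\varepsilon)^{O(r/\sqrt\delta)}\log(2/\beta)$ a classifier $\hat T$ such that, with probability at least $1-\beta$, every tree $T$ satisfies

$$\operatorname{err}(\hat T)\le(1+\delta)\big[\operatorname{err}(T)+\Pr\{Y\in\mathcal F(T)\}\big]+\varepsilon .$$

**Proof.** Take as candidate splits all unions of leaves of trees that have at most $2r$ leaves. There are at most $(8n)^{2r}$ of them.

Suppose classes $i$ and $j$ each occupy between 1 and $r$ leaves of $T$. Delete all other leaves, remove the empty branches, and contract the nodes with one child. Let $S_{ij}$ be the set sent by this smaller tree to a leaf of class $i$. Treat the remaining classes as classes without a leaf in Lemma 1.

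A point that reaches a retained leaf of $T$ reaches the same leaf of the smaller tree. So the resulting exclusive rule agrees with $T$ whenever $T(x)\notin\mathcal F(T)$. Its error rate is at most $\operatorname{err}(T)+\Pr\{Y\in\mathcal F(T)\}$. Apply Theorem 1 with $h$ and $l$ as in Corollary 1. ∎

**Remark.** Suppose every class has probability at most $a/J$ and $T$ has at most $aJ$ leaves. Then $\Pr\{Y\in\mathcal F(T)\}\le a^2/r$. For fixed $a$, all such trees can therefore be matched to any fixed additive error in polynomial time.

## 5 Case studies

Three constructed examples are considered. The first concerns the usual top-down method on noiseless data. The other two show that two features of Theorem 1, the implicit tree and the growing exponent, cannot be removed.

### 5.1 Noiseless data

Let a split send proportions $\pi_L$ and $\pi_R$ of a node to subnodes with class proportions $\mathbf p_L$ and $\mathbf p_R$. Let $\mathbf p$ be the class proportions of the node. For $\lambda>-1$, the families of Shih (1999) are

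$$C(\lambda)=\frac1{\lambda(\lambda+1)}\sum_{k\in\{L,R\}}\pi_k\sum_jp_{jk}\{(p_{jk}/p_j)^\lambda-1\},\qquad D(\lambda)=\pi_L\pi_RC(\lambda),$$

with limits taken at $\lambda=0$. All members have the exclusivity preference property, but only one is sure to find an exclusive tree.

**Proposition 1** Suppose an exclusive tree classifies a data set without error. Then the tree grown to purity with the chi-squared criterion $C(1)$ is exclusive and makes no error. No other member of the two families has this property for all data sets and candidate splits.

**Proof.** We have $2C(1)=1-\sum_jp_{jL}p_{jR}/p_j$, which equals 1 exactly when the split divides no class. Consider a node made up of two or more whole classes. The split at their lowest common ancestor in the given tree divides none of them. So the chosen split divides none either, and the first assertion follows by induction.

A split that divides no class and has $\pi_L=\alpha$ gives

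$$C(\lambda)=g(\alpha)=\frac{\alpha^{1-\lambda}+(1-\alpha)^{1-\lambda}-1}{\lambda(\lambda+1)}>0 .$$

As $\alpha\to0$, $g(\alpha)$ tends to 0 or $\infty$ unless $\lambda=1$. The same is true of $\alpha(1-\alpha)g(\alpha)$ unless $\lambda=2$, when it equals $(1-\alpha+\alpha^2)/6$. So every other member has a larger value at some rational $\alpha'\in(0,1/2)$ than at some rational $\alpha\in(0,1/2)$.

Take three classes with proportions $\alpha$, $\alpha'$ and $1-\alpha-\alpha'$, and allow two splits. The first cuts off class 1. The second cuts off class 2 together with a small part of class 1. Using them in this order gives an exclusive tree without error. By continuity the criterion prefers the second split, which divides class 1. ∎

### 5.2 Label cover data

A little noise changes the picture for every method that writes out its tree, whatever criterion, lookahead or pruning it uses.

**Theorem 3** Let $0<\eta<1/2$, and consider binary predictors with splits on single variables. Unless NP $\subseteq$ BPP, there is no randomized algorithm, running in time polynomial in $n$ and $J$, with the following property. Whenever $\mathrm{OPT}\le\eta$, it outputs with probability at least $2/3$ a tree, listed node by node, whose error rate is at most $1-\eta$.

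**Proof.** By decreasing $\eta$ we may take it to be rational. Suppose the algorithm exists. There is an integer $\kappa$ such that its tree has at most $J^\kappa$ leaves whenever $n\le J^2$. Put $t=2\kappa+2$. Choose $B>0$, then $D\ge1$, then $\gamma>0$, so that

$$2^te^{-\eta B/2},\qquad2B/D,\qquad D^2\gamma$$

are each at most $\eta/8$.

We use the hardness of label cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a set $\Pi_e\subseteq\Sigma^2$ for each edge $e=(u,v)$. A map $\sigma$ from the vertices to $\Sigma$ satisfies $e$ if $(\sigma(u),\sigma(v))\in\Pi_e$. For every $\gamma>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish two cases: some map satisfies all edges, or no map satisfies more than a fraction $\gamma$ of them.

Let $J$ be the number of edges. By taking disjoint copies, we may assume that $J\ge\max(24/\eta,4|\Sigma|^2)$ and that all degrees are at most $\sqrt J$.

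*The distribution.* Call a pair $(v,a)$ with $a\in\Sigma$ a *mark*, and give it weight $w_v=\deg(v)/(2J)$. Thus $\sum_vw_v=1$. Form a random set $W$ by including each mark $(v,a)$ independently with probability $\eta w_v\le1/(2\sqrt J)$. Let $Y$ be a uniformly chosen edge, independent of $W$.

For each edge $e=(u,v)$ and each $(a,b)\in\Pi_e$ there is one variable, whose marks are $(u,a)$ and $(v,b)$. It equals 1 if $Y=e$ or if one of its marks is in $W$, and equals 0 otherwise. These variables form $X$, and $n\le J^2$. Let $X^0$ be defined in the same way with the condition $Y=e$ omitted.

*The satisfiable case.* Let $\sigma$ satisfy all edges. Test the variables $(e,\sigma(u),\sigma(v))$ one edge at a time, and predict the first edge whose variable equals 1. This is an exclusive tree. It is correct unless $W$ contains some mark $(v,\sigma(v))$. Hence $\mathrm{OPT}\le\eta$.

*The other case.* We show that every tree $T$ with at most $J^\kappa$ leaves has $\operatorname{err}(T)\ge1-\eta/2$.

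Say that a set $Z$ of marks *covers* an edge if it contains both marks of some variable of that edge. If the weight $w(Z)$ is at most $B$, then $Z$ covers at most a fraction

$$2B/D+D^2\gamma\le\eta/4\tag{6}$$

of the edges. To see this, note that the vertices with more than $D$ marks in $Z$ meet at most a fraction $2B/D$ of the edges. At every other vertex, choose one of its marks in $Z$ at random, if it has any. Each remaining covered edge is then satisfied with probability at least $D^{-2}$, which proves (6).

For a leaf $\ell$, let $Z_\ell$ be the set of marks of the variables found to be 0 on the path to $\ell$. For each variable found to be 1, take the set of its marks outside $Z_\ell$, and let $\mathcal H_\ell$ be the family of these sets. Then $X^0$ reaches $\ell$ exactly when $W$ avoids $Z_\ell$ and meets every member of $\mathcal H_\ell$.

The members of $\mathcal H_\ell$ have at most two elements. So $\mathcal H_\ell$ has at most $2^k$ minimal hitting sets of size $k$, since each arises by repeatedly choosing an element of the first member not yet met. The probability that, for some leaf, $W$ contains a minimal hitting set of size at least $t$ is therefore at most

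$$J^\kappa\sum_{k\ge t}J^{-k/2}\le2/J.\tag{7}$$

Let $A_\ell$ be the event that $W\setminus Z_\ell$ contains a hitting set of $\mathcal H_\ell$ of size less than $t$. Form $W'$ by keeping each element of $W$ with probability $1/2$, and let $Q_\ell$ be the probability of reaching $\ell$ when $W'$ replaces $W$ in $X^0$. Marks inside and outside $Z_\ell$ are independent. Hence

$$\Pr(X^0\text{ reaches }\ell,\ A_\ell)=\Pr(A_\ell)\prod_{(v,a)\in Z_\ell}(1-\eta w_v),$$

$$Q_\ell\ge2^{-t}\Pr(A_\ell)\prod_{(v,a)\in Z_\ell}(1-\eta w_v/2).$$

Since $1-z\le(1-z/2)e^{-z/2}$ for $0\le z\le1$, the first probability is at most $2^te^{-\eta w(Z_\ell)/2}Q_\ell$. The $Q_\ell$ sum to one. Together with (7), this shows that $X^0$ reaches a leaf with $w(Z_\ell)>B$ with probability at most

$$2/J+2^te^{-\eta B/2}\le2/J+\eta/8.\tag{8}$$

If $X^0$ reaches $\ell$ and $Z_\ell$ does not cover $Y$, then $X$ reaches $\ell$ too. Also $Y$ is uniform and independent of $X^0$. By (6) and (8),

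$$\Pr\{T(X)=Y\}\le1/J+\eta/4+2/J+\eta/8\le\eta/2 .$$

*The reduction.* The distribution can be simulated in polynomial time, with negligible error. Run the algorithm on it, and estimate the accuracy of the output from new observations. In the satisfiable case the accuracy is at least $\eta$ with probability at least $2/3$. In the other case it is at most $\eta/2$. The two cases are thus distinguished in randomized polynomial time. ∎

By contrast, if $\mathrm{OPT}\le\eta$, the pooled procedure of order 1 reaches error rate $2\eta+\varepsilon$ in polynomial time.

### 5.3 Parity data

A statistical query algorithm (Kearns, 1998) with tolerance $\omega$ sees the distribution only through expectations of functions $g(X,Y)\in[-1,1]$, each reported with an arbitrary error of at most $\omega$. The pooled procedures can be run in this way, because they need only the table entries. The following bound uses the Fourier argument of Blum et al. (1994).

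**Theorem 4** Let there be $\nu\ge m\ge1$ binary predictors with splits on single variables. Let $J=2^m$ and $\delta=\varepsilon=1/(4J)$. Suppose an algorithm makes $Q$ queries of tolerance $\omega\le\varepsilon$ and, for every distribution, reaches error rate $(1+\delta)\mathrm{OPT}+\varepsilon$ with probability at least $1/2$. Then

$$(Q+1)\,\omega^{-2}\ge\frac12\binom\nu m .$$

**Proof.** Identify the classes with $\{0,1\}^m$. For a set $A$ of $m$ variables, let $X$ be uniform, and let $Y$ be uniform among the strings with the same parity as $X_A$. The exclusive tree that predicts $X_A$ has error rate $1-2/J$. So the algorithm must reach accuracy $3/(2J)$.

Let $\mathbb E_0$ refer to independent uniform $X$ and $Y$. For a query $g$, the difference between its true mean and $\mathbb E_0g$ is the Fourier coefficient at $A$ of

$$x\mapsto J^{-1}\sum_y(-1)^{y_1+\dots+y_m}g(x,y).$$

By Parseval's identity, it exceeds $\omega$ in absolute value for at most $\omega^{-2}$ sets $A$.

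Fix the random choices of the algorithm, and answer each query by $\mathbb E_0g$. Regard the accuracy of the output as one more query. For all but $(Q+1)\omega^{-2}$ sets $A$, the answers are valid and the accuracy is at most $1/J+\omega<3/(2J)$. Averaging over $A$ and the random choices gives the result. ∎

The exponent of $n$ for such algorithms thus lies between orders $\log(1/\delta)$ and $\delta^{-1/2}$ when $\varepsilon=\delta$.

**Remark.** A large improvement of the upper bound would also advance the agnostic learning of conjunctions. Given a binary response on $\{0,1\}^\nu$, replace response 0 by a uniform class in $\{1,\dots,\nu\}$. Replace response 1 by class 0 with probability $1/\nu$, and otherwise by one of $k$ further classes, chosen uniformly.

A conjunction with accuracy $a$ gives an exclusive tree with accuracy $a/\nu$. Conversely, a classifier $T$ has accuracy at most $a'/\nu+1/k$, where $a'$ is the accuracy of $1\{T=0\}$ for the binary response. Taking $\delta=\varepsilon=1/k\le\xi/(3\nu)$ therefore matches the best conjunction to within $\xi$. An exponent $O(\delta^{-\alpha})$ in Corollary 1 with $\alpha<1/3$ would, for fixed $\xi$, improve the $2^{\tilde O(\nu^{1/3})}$ time bound of Diakonikolas, Kane and Ren (2025).

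## 6 Conclusions

A family of pooled splitting procedures has been constructed. For every distribution and every fixed $\delta>0$, one member comes within a factor $1+\delta$ of the best exclusive tree, up to an additive $\varepsilon$, in polynomial time. The same holds for competitors with a bounded number of leaves per class. Unless NP $\subseteq$ BPP, no polynomial-time method that lists its tree has such a guarantee, so it cannot be obtained by changing the criterion of the usual top-down method.

The bounds matter when there are many classes, and their constants are far too large for direct use. The pooled tree also gives up the ease of interpretation that first motivated exclusivity. The exact order of the exponent remains open.
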